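# Sufficiently Random Paper Assignments Meet Any Per-Paper Attribute Rule with Little Spare Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized paper assignment is produced in two steps: assignment probabilities are computed, and an assignment is sampled from them. The second step can be impossible once the reviewers of each paper must satisfy crossing requirements, such as seniority together with geographic diversity. We show that enough randomness and a little spare capacity remove this obstacle. Let each paper have an arbitrary rule on the attributes of its $\ell_p$ reviewers, and a distribution over panels that obey it. Suppose that no reviewer has probability above $Q$ of being on a panel, even given the panel's attributes. If every expected load is at least $CQ\sqrt{\ell_p}$ below the common capacity $\ell_r$, where $C$ is an absolute constant, then some lottery has exactly the given assignment probabilities and never violates a rule or a capacity. This spare capacity is optimal up to a constant when $\ell_p\ge2$ and $\ell_r\ge Q\ell_p$. We also treat rules that are not based on attributes, for large enough capacities, and conferences with no spare capacity. A polynomial-time version has weaker bounds.

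## 1 Introduction

Large conferences assign papers to reviewers by algorithm, and several now randomize the result. There are $n_p$ papers and $n_r$ reviewers. Each paper needs a **panel** of $\ell_p$ distinct reviewers, and each reviewer can take at most $\ell_r$ papers. Algorithms such as PLRA [2] and Perturbed Maximization (PM) [1] compute a matrix $\mathbf x$, where $x_{p,r}$ is the probability that paper $p$ goes to reviewer $r$. The Birkhoff–von Neumann theorem then supplies a lottery over assignments with these probabilities.

Program chairs also care about the composition of each panel [3]. Two common requirements are the following.

- **Seniority.** Every panel contains a senior reviewer.
- **Geographic diversity.** The members of a panel come from different regions.

Xu, Jecmen, Song and Fang [1] show how to add either one to PM through the linear constraints

$$\sum_{r\text{ senior}}x_{p,r}\ge1,\qquad \sum_{r\text{ in region }g}x_{p,r}\le1 .\tag{1}$$

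They leave further requirements to future work. In fact, even these two do not combine. A matrix can satisfy both parts of (1) while no lottery with these probabilities always meets both requirements (Theorem 5).

The known general remedy is spare capacity. A lottery exists for any per-paper rules if every reviewer has $\ell_p-1$ spare places [6], and recent progress in discrepancy theory lowers this to $O(\sqrt{\ell_p})$ [9–11]. Neither bound uses the fact that the assignment was designed to be random. We ask how much spare capacity is needed as a function of that randomness.

Our contributions are as follows. **(1).** We define two conditional versions of the maximum assignment probability (Section 3). **(2).** We give a sampling procedure, Balance and Tilt (Section 4). **(3).** For any per-paper rules on reviewer attributes, we show that spare capacity $O(Q\sqrt{\ell_p})$ suffices, where $Q$ bounds the assignment probabilities given the panel's attributes (Theorem 1). This bound does not depend on the size of the conference or the number of attributes. **(4).** We prove versions for arbitrary per-paper rules when $\ell_r\ge C\ell_p^{3/2}$, for zero spare capacity with a few exceptional papers, and for polynomial time with weaker bounds (Theorems 2–4). **(5).** We give matching lower bounds for Theorems 1–3 in the ranges stated in Theorem 5.

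## 2 Related Work

Jecmen et al. [2] introduced probability caps for paper assignment and gave a sampler that respects one partition of the reviewers. Cui et al. [4] add several requirements to PM. They treat diversity as a soft objective, bias the sampler towards it, and enforce seniority by matching twice.

In market design, Budish et al. [5] show that exact sampling is possible when the constraints form two laminar families. Seniority, regions and reviewer loads form three. Beyond two families, Nguyen, Peivandi and Vohra [6] exceed capacities by at most the bundle size minus one. Nguyen and Vohra [7] replace the bundle size by a measure of complementarity, and Akbarpour and Nikzad [8] satisfy additional constraints approximately.

Our main tool comes from the proof of the Komlós conjecture by Guo, Fang and Lu [9], in the form given by Karingula and Lovett [10]. Lemma A.1 is theirs, and we include its proof. We combine it with bit-by-bit rounding [12], which Akbas and Sra [11] also use for unbiased rounding under exact quotas. Applied directly to our problem, these tools need spare capacity $O(\sqrt{Q\ell_p})$. Nibble theorems for hypergraph matchings [14, 15] also give errors that vanish with the codegrees, but their bounds stop at about a square root. The new step here is the passage from $\sqrt Q$ to the optimal order $Q$.

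Two smaller ideas are also borrowed. The sampling in Lemma A.3 is in the spirit of graph sparsification [20]. Theorem 3 resembles the Shapley–Folkman lemma [16], and its second-order argument is related to regularization methods in discrepancy [17].

## 3 Metrics for Randomness and Problem Statement

A **rule** for paper $p$ is a family of admissible panels. An assignment is **valid** if all panels are admissible and no reviewer has more than $\ell_r$ papers.

**Definition 3.1 (Attribute Rule).** Partition the reviewers into **types**, in a way that may depend on $p$. The **profile** of a panel lists how many members it has of each type. A rule is an **attribute rule** if admissibility depends only on the profile.

Types can record seniority, region, institution, subject area and level of expertise on $p$, all at once. Reviewers with a conflict of interest form a type that no admissible profile uses.

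**Definition 3.2 (Plan).** A **plan** $\mu$ gives each paper a distribution $\mu_p$ over its admissible panels. Its **marginals** are $x_{p,r}=\Pr_{A\sim\mu_p}[r\in A]$, and the **load** of reviewer $r$ is $\lambda_r=\sum_px_{p,r}$.

The usual metric $\mathrm{Maxprob}=\max_{p,r}x_{p,r}$ does not control the spare capacity that a plan needs. For example, let $\ell_p=2$ and $\ell_r=1$, and take three special reviewers. Each of many papers must use either two special reviewers or none. It uses a uniformly random special pair with tiny probability, and otherwise draws from a large private set. Let the expected number of papers that use a special pair be $1.2$. Then all loads are at most $0.8$ and Maxprob is arbitrarily small. But a valid assignment has at most one such paper.

The difficulty is that, once such a profile occurs, there is almost no choice of reviewers. We therefore use two conditional metrics.

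1. **Maximum probability given the profile.** $\mathrm{ProfileMaxprob}(\mu)$ is the largest value of $\Pr_{A\sim\mu_p}[r\in A\mid \text{profile of }A]$.
2. **Maximum probability given the co-reviewers.** $\mathrm{PanelMaxprob}(\mu)$ is the largest value of $\mu_p(F\cup\{r\})/\sum_{r'}\mu_p(F\cup\{r'\})$, over sets $F$ of $\ell_p-1$ reviewers for which the denominator is positive.

A cap on either metric is a system of linear inequalities in $\mu$, so it can be added to PM (Appendix B).

**Problem statement.** Given a plan, we want a lottery over valid assignments with exactly the plan's marginals. Such a lottery preserves the expected quality and all five randomness metrics of [1]. We seek the least spare capacity $\ell_r-\max_r\lambda_r$ that guarantees one.

## 4 Balance and Tilt

**Definition 4.1 (Draft).** A **draft** for a paper consists of some fixed reviewers and some **pools** of $D$ reviewers each, all disjoint. The fixed reviewers, together with any one member of each pool, must form an admissible panel.

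If either conditional metric is at most $Q$, the plan's marginals come from a mixture of drafts with $D=\lfloor1/Q\rfloor$ and a uniform choice in each pool (Appendix A.3). Once every paper has a single draft, what remains is a bipartite assignment of pools to reviewers, which can be sampled exactly. So the task is to choose drafts without disturbing the loads.

**Definition 4.2 (Tilt).** For $\phi\in\mathbb R^{n_r}$, let $\bar\phi_h$ be the average of $\phi$ on a pool $h$. **Tilting** $h$ by $\phi$ changes the probability of each $r\in h$ from $1/D$ to $(1-\phi_r+\bar\phi_h)/D$.

> **Algorithm 1: Balance and Tilt**
>
> 1. Split the papers into two halves whose pools put about the same load on each reviewer.
> 2. Choose one draft for each paper of the first half by unbiased vector balancing.
> 3. Tilt the pools of the second half to cancel most of the change in loads.
> 4. Repeat steps 2 and 3 with the halves exchanged.
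> 5. Fill the pools by bipartite dependent rounding.

Consider drafts with no fixed reviewers. Step 2 changes each load by about $\sqrt{\ell_p/D}$. Step 3 passes each reviewer's error to the pools containing that reviewer, so only averages of errors over pools remain. If the errors are roughly uncorrelated, averaging gains another factor of $\sqrt D$ and leaves $\sqrt{\ell_p}/D$.

The main work is to obtain this gain for all reviewers with certainty, without a factor that grows with $n_r$. We replace the average over all pools by averages over sparse random samples of pools. Any one sample may be bad somewhere in a large conference. However, the correctable errors form a convex set, and we show that it is then enough for the samples to be good in expectation.

## 5 Theoretical Analysis

Throughout, $Q\in(0,1]$, and $C$ is a sufficiently large absolute constant. Our main result is the following.

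**Theorem 1.** *Suppose every paper has an attribute rule. Let $\mu$ be a plan with (i) $\mathrm{ProfileMaxprob}(\mu)\le Q$ and (ii) $\lambda_r\le\ell_r-CQ\sqrt{\ell_p}$ for all $r$. Then some lottery over valid assignments has exactly the marginals of $\mu$.*

The theorem covers every capacity, including $\ell_r=1$, where no whole spare place is available. The next theorem drops the attribute structure, so it also covers rules such as a ban on coauthors serving together or a floor on the panel's total similarity.

**Theorem 2.** *Let the rules be arbitrary. Let $\mu$ be a plan with (i) $\mathrm{PanelMaxprob}(\mu)\le Q$ and (ii) $\lambda_r\le\ell_r-CQ\ell_p$ for all $r$, and assume (iii) $\ell_r\ge C\ell_p^{3/2}$. Then there is a lottery over valid assignments in which the panel of each paper $p$ has exactly the distribution $\mu_p$.*

Both theorems are proved in Appendices A.1–A.3. If a few panels may be inadmissible, the ordinary cap suffices and no spare capacity is needed.

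**Theorem 3.** *Suppose every paper has an attribute rule with at most $n_t$ types that allows at most one panel member of each type. Let $\mu$ be a plan with $\mathrm{Maxprob}\le Q$ and $\lambda_r\le\ell_r$ for all $r$. Then some lottery has exactly the marginals of $\mu$, never exceeds a capacity, and always has at most $C(1+n_tQn_p/\ell_r)$ inadmissible panels.*

This applies to PM with both constraints in (1) and no other change. The proof is in Appendix A.4.

Theorems 1–3 are existence statements. Appendix A.5 gives an efficient version of Theorem 1 with weaker bounds.

**Theorem 4.** *Suppose every paper has an attribute rule. Let $\mu$ be a plan with $\mathrm{ProfileMaxprob}(\mu)\le Q$, given by its profile probabilities and its marginals conditional on each profile. With an expected polynomial number of arithmetic operations, one can sample admissible panels with exactly the marginals of $\mu$ and with the following guarantees.*

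*(a) If $\lambda_r\le\ell_r$ for all $r$, each reviewer's expected number of papers above capacity is at most $CQ\ell_p$.*

*(b) If $\lambda_r\le\ell_r-CQ\ell_p\log(2n_r)$ for all $r$, no capacity is ever exceeded.*

Finally, Appendix A.6 shows that the orders in Theorems 1–3 cannot be improved.

**Theorem 5.** *Let $\ell_p\ge2$. In each of the following cases there is a plan whose marginals are not those of any lottery over valid assignments.*

*(a) The rule is seniority with geographic diversity, $\ell_r$ is arbitrary, both conditional metrics are at most $Q$, and all loads are at most $\ell_r-Q/20$.*

*(b) The rules are attribute rules, $\ell_r\ge Q\ell_p$, $\mathrm{ProfileMaxprob}\le Q$, and all loads are at most $\ell_r-Q\sqrt{\ell_p}/80$.*

*(c) $Q\ell_p\le1$, $\ell_r$ is arbitrary, $\mathrm{PanelMaxprob}\le Q$, and all loads are at most $\ell_r-Q\ell_p/80$.*

*Moreover, there are arbitrarily large instances of Theorem 3, with $\ell_p=2$ and $n_t=4$, in which $Qn_p/(8\ell_r)$ inadmissible panels are unavoidable.*

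## 6 Conclusion

Randomness has a benefit beyond those listed in [1]: it makes crossing requirements on panels nearly free to enforce. For attribute rules with $\ell_p\ge2$ and $\ell_r\ge Q\ell_p$, the spare capacity needed under a conditional cap $Q$ is $\Theta(Q\sqrt{\ell_p})$.

Our constants are large and we report no experiments, so we claim no improvement at the values of $Q$ used today. We also do not treat constraints that link different papers, such as review cycles. It remains open whether Theorem 1 can be achieved in polynomial time, and whether assumption (iii) can be removed from Theorem 2.

## References

[1] Y. E. Xu, S. Jecmen, Z. Song, F. Fang. A one-size-fits-all approach to improving randomness in paper assignment. NeurIPS, 2023.

[2] S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer, F. Fang. Mitigating manipulation in peer review via randomized reviewer assignments. NeurIPS, 2020.

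[3] K. Leyton-Brown et al. Matching papers and reviewers at large conferences. Artificial Intelligence, 2024.

[4] M. Cui, C. Dai, Y. E. Xu, F. Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.

[5] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. American Economic Review, 2013.

[6] T. Nguyen, A. Peivandi, R. Vohra. Assignment problems with complementarities. Journal of Economic Theory, 2016.

[7] T. Nguyen, R. Vohra. (Near) substitute preferences and equilibria with indivisibilities. Journal of Political Economy, 2024.

[8] M. Akbarpour, A. Nikzad. Approximate random allocation mechanisms. Review of Economic Studies, 2020.

[9] S. Guo, E. X. Fang, J. Lu. Vector balancing and directional total variation. Preprint, 2026.

[10] S. R. Karingula, S. Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026.

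[11] E. Akbas, S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[12] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European Journal of Combinatorics, 1986.

[13] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.

[14] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. Random Structures & Algorithms, 1996.

[15] V. H. Vu. New bounds on nearly perfect matchings in hypergraphs: higher codegrees do help. Random Structures & Algorithms, 2000.

[16] R. Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica, 1969.

[17] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. SODA, 2023.

[18] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 1976.

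[19] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. Journal of the ACM, 2006.

[20] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011.

## A Missing Proofs in Section 5

We write $k=\ell_p$ and $\ell=\ell_r$. The norm $\|\cdot\|$ is Euclidean, and all implied constants are absolute.

### A.1 Balancing a Random System

**Lemma A.1 ([10]).** *Let $\rho$ be a probability density on $\mathbb R^N\times\{0,1\}^m$ with finite mean $\bar y$. Let $n\le N$, and suppose $\|\rho(\cdot+6e_i)-\rho\|_1\le2/3$ for all $i\le n$. Then $\bar y+\sum_{i\le n}\varepsilon_ie_i\in\mathrm{conv}\{\rho>0\}$ for some signs $\varepsilon_i$.*

**Proof.** We use induction on $n$. For $n=0$, the mean of a distribution lies in every convex set that carries it. For $n\ge1$, add a binary coordinate and set

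$$\rho'(y,0)=\tfrac12\max_\pm\rho(y\pm3e_n),\qquad \rho'(y,1)=\tfrac12\min_\pm\rho(y\pm3e_n).$$

This is a probability density with mean $(\bar y,\beta)$, where $\beta=\frac12-\frac14\|\rho(\cdot+6e_n)-\rho\|_1\ge\frac13$. Sorting two numbers is an $\ell_1$ contraction, so $\rho'$ satisfies the hypothesis for $i<n$.

By induction, some point $(\bar y+\sum_{i<n}\varepsilon_ie_i,\beta)$ is a convex combination of points of $\{\rho'>0\}$. Each of these points enters $\{\rho>0\}$ after at least one of the shifts $\pm3e_n$. The points with last coordinate $1$ have total weight $\beta$ and admit both shifts. So the achievable average shifts contain a closed interval of length $6\beta\ge2$ inside $[-3,3]$. Such an interval contains $1$ or $-1$. ∎

**Lemma A.2.** *There is an absolute $c_0>0$ with the following property. Let $A$ be a random matrix with $N$ columns and rows $A_h$, taking countably many values. Suppose that for each column $i$,*

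$$\mathbf E\sum_hA_{h,i}^2\min\{1,\|A_h\|^2\}\le c_0 .$$

*If a convex set contains $\{y:\|Ay\|_\infty\le1\}$ for every value of $A$, then it contains a point of $\{\pm1\}^N$.*

**Proof.** Let $U(t)=(|t|-\frac12)_+^3/(1-|t|)$ on $(-1,1)$, and $U=\infty$ elsewhere. Then $U$ is even and convex, $e^{-U}$ is $C^2$, and $\kappa=\int_{-1}^1 U''e^{-U}$ is finite. Put $\sigma^2=162$. For fixed $A$, define the density

$$\rho_A(y)\propto\exp\Big(-\frac{\|y\|^2}{2\sigma^2}-\sum_hU(A_h\cdot y)\Big).$$

Integration by parts gives

$$I_i:=\int\frac{(\partial_i\rho_A)^2}{\rho_A}=\sigma^{-2}+\sum_hA_{h,i}^2\,\mathbf E_{\rho_A}U''(A_h\cdot y).$$

Fix a nonzero row $h$. Remove its factor from $\rho_A$, and let $f$ be the density of $A_h\cdot y$ under the resulting distribution. Marginals of log-concave densities are log-concave, so the even function $f$ is non-increasing on $[0,\infty)$. Its variance $V$ is at most $\sigma^2\|A_h\|^2$ by the Brascamp–Lieb inequality [18].

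Let $q=\int_{-1/2}^{1/2}f$. Since $U$ vanishes on $[-\frac12,\frac12]$,

$$\mathbf E_{\rho_A}U''(A_h\cdot y)=\frac{\int U''e^{-U}f}{\int e^{-U}f}\le\frac{\kappa f(1/2)}{q}.$$

We have $q\ge f(1/2)$ and $V\ge f(1/2)/12$. Also $q\ge1/2$ if $V\le1/8$. Hence the right side is at most $\kappa\min\{1,24V\}$. For small $c_0$ it follows that $\mathbf E I_i\le1/81$.

The mixture $\rho=\mathbf E\rho_A$ has mean zero, and

$$\|\rho(\cdot+6e_i)-\rho\|_1\le6\,\mathbf E\|\partial_i\rho_A\|_1\le6\sqrt{\mathbf EI_i}\le2/3 .$$

The given convex set contains $\{\rho>0\}$, so Lemma A.1 applies. ∎

### A.2 Errors That a Tilt Can Cancel

Fix a scale $w>0$ and a family of pools $h$ with weights $z_h\ge0$. Define

$$m_r=\sum_{h\ni r}\frac{z_h}D,\qquad (W\phi)_r=\sum_{h\ni r}\frac{z_h}D\,\bar\phi_h,\qquad M=\mathrm{diag}\big(\max\{m_r,w/8\}\big).$$

Then $\phi^\top W\phi=\sum_hz_h\bar\phi_h^2$. Tilting all pools by $\phi$ changes the load of $r$ by $(W\phi)_r-m_r\phi_r$. So a load error $d=(M-W)\phi+g$ is reduced by this tilt to

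$$(M_{r,r}-m_r)\phi_r+g_r .\tag{2}$$

For $\alpha>0$, call a list $u_1,\dots,u_N\in\mathbb R^{n_r}$ **$\alpha$-bounded** if, for all $i$ and $r$,

$$\|u_i\|^2\le2\alpha k,\qquad\|u_i\|_1\le2k,\qquad\sum_iu_i(r)^2\le2\alpha\ell .$$

Put

$$\theta=\frac{\alpha k}{w^2}\min\Big\{1,\frac{\alpha\ell}{w^2}\Big\},\qquad b^2=\min\{\alpha kD,\,k^2\}.$$

**Lemma A.3.** *There is an absolute $c_1>0$ with the following property. Suppose $m_r\le w$ for all $r$. Let $\eta\in(0,1)$ and $s>0$ satisfy*

$$\theta/\eta^4+b^2/(sD)^2\le c_1 .\tag{3}$$

*Then for any two $\alpha$-bounded lists $(u_i)$ and $(u_i')$ of equal length, there are signs $\varepsilon_i$ and vectors $\phi,g$ with*

$$\sum_i\varepsilon_iu_i=(M-W)\phi+g,\qquad\|\phi\|_\infty\le\eta,\qquad\|g\|_\infty\le s,$$

*such that $\sum_i\varepsilon_iu_i$ and $\sum_i\varepsilon_iu'_i$ both have maximum norm at most $\eta w$.*

**Proof.** Let $K$ be the set of real vectors $y$ for which the conclusion holds with $y$ in place of $\varepsilon$. This set is convex, and we apply Lemma A.2 to it.

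*Step 1: a sparse version of $W$.* Let $T=10^7$. Sample pool $h$ an independent Poisson number $N_h$ of times, with mean $q_h=Tz_h/(wD)$. Then $\nu_r=\sum_{h\ni r}N_h$ is Poisson with mean at most $T$. Define

$$(\widetilde W\phi)_r=\frac wT\sum_{h\ni r}N_h\bar\phi_h,\qquad(\widehat W\phi)_r=\mathbf 1[\nu_r\le2T]\,(\widetilde W\phi)_r .$$

For every outcome,

$$\|\widehat W\phi\|_\infty\le2w\max_{h:N_h>0}|\bar\phi_h| .\tag{4}$$

We have $\mathbf E\widetilde W=W$. Summing variances over $r$ gives

$$\mathbf E\|(\widetilde W-W)\phi\|^2=\frac{w^2}{T^2}D\sum_hq_h\bar\phi_h^2=\frac wT\,\phi^\top W\phi .$$

For the truncation, Cauchy–Schwarz gives $(\widetilde W\phi)_r^2\le(w/T)^2\nu_r\sum_{h\ni r}N_h\bar\phi_h^2$. For $h\ni r$, Poisson size-biasing and a Chernoff bound give

$$\mathbf E\big[N_h\nu_r\mathbf 1[\nu_r>2T]\big]=q_h\,\mathbf E\big[(\nu_r+1)\mathbf 1[\nu_r+1>2T]\big]\le q_h .$$

So $\mathbf E\|(\widetilde W-\widehat W)\phi\|^2$ is also at most $(w/T)\,\phi^\top W\phi$. Hence

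$$\mathbf E\|(W-\widehat W)\phi\|^2\le\frac{4w}T\,\phi^\top W\phi .\tag{5}$$

*Step 2: iteration.* Let $\widehat W_0,\widehat W_1,\dots$ be independent copies of $\widehat W$. Given $d$, set

$$\phi_0=M^{-1}d,\qquad\phi_{t+1}=M^{-1}(W-\widehat W_t)\phi_t .$$

Fix $L$ with $w2^{-L}\le s/2$. Telescoping gives

$$d=(M-W)\sum_{t<L}\phi_t+\sum_{t<L}\widehat W_t\phi_t+M\phi_L .\tag{6}$$

The matrix $W$ is symmetric, its entries lie in $[0,w/D]$, and its row sums are at most $w$. The diagonal entries of $M$ lie in $[w/8,w]$. By (4), for every outcome,

$$\|\phi_{t+1}\|_\infty\le24\|\phi_t\|_\infty .\tag{7}$$

Let $\beta_t=\mathbf E\,\phi_t^\top W\phi_t/w$, so that $\beta_t\le\mathbf E\|\phi_t\|^2$. By (5),

$$\beta_{t+1}\le\mathbf E\|\phi_{t+1}\|^2\le\frac{256}T\beta_t .\tag{8}$$

For $d=u_i$, the bounds on $W$ and $M$ give

$$\|\phi_0\|^2=O(\alpha k/w^2),\qquad w^2\beta_0\le64\min\{\|u_i\|^2,\|u_i\|_1^2/D\}=O(b^2/D).\tag{9}$$

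*Step 3: the random system.* Now take $d=\sum_iy_iu_i$, so that each $\phi_t$ is linear in $y$. Let $\|Ay\|_\infty\le1$ express the following constraints.

- (A) $|\phi_t(r)|\le\eta2^{-t-1}$, for all $r$ and all $t\le L$.
- (B) The average of $\phi_t$ on $h$ has absolute value at most $s2^{-t-3}/w$, for all $t<L$ and all pools $h$ sampled in $\widehat W_t$.
- (C) $|\sum_iy_iu_i'(r)|\le\eta w$, for all $r$.

By (4) and (6), every solution lies in $K$, with $\phi=\sum_{t<L}\phi_t$.

It remains to bound the expectation in Lemma A.2 for a column $i$. The functional $y\mapsto\phi_0(r)$ has squared norm $O(\alpha\ell/w^2)$. By (7), that of $y\mapsto\phi_t(r)$ is $O(576^t\alpha\ell/w^2)$. With (8) and (9), the rows (A) contribute

$$O\Big(\frac\theta{\eta^4}\Big)\sum_t\Big(16\cdot576\cdot\frac{256}T\Big)^t=O\Big(\frac\theta{\eta^4}\Big).$$

The rows (C) also contribute $O(\theta/\eta^4)$. The sample in round $t$ is independent of $\phi_t$, so the rows (B) contribute at most

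$$\sum_t\frac{4^{t+3}w^2}{s^2}\cdot\frac TD\,\beta_t=O\Big(\frac{b^2}{s^2D^2}\Big),$$

where $\beta_t$ is evaluated at $d=u_i$. By (3), Lemma A.2 applies when $c_1$ is small. ∎

### A.3 Proof of Theorems 1 and 2

Let $D=\lfloor1/Q\rfloor$, so $Q\le1/D\le2Q$. We use the standard fact that a vector in $[0,1]^{n_r}$ with integer sum $a$ is a mixture of indicator vectors of $a$-element sets.

**Drafts for Theorem 1.** Condition on a profile with $c$ members of a given type. The conditional marginals on this type, multiplied by $D$, lie in $[0,1]$ and sum to $cD$. Write them as a mixture of sets of size $cD$, and cut each set into $c$ pools. Doing this for all types gives a mixture of drafts with marginals $\mathbf x$ and no fixed reviewers. In this case put

$$w=\ell,\qquad\alpha=2/D,\qquad\Delta=C'\sqrt k/D,$$

where $C'=C/2$.

**Drafts for Theorem 2.** Draw a panel from $\mu_p$ and hide a uniformly random member. Given the remaining set $F$, the hidden member takes each value with probability at most $1/D$. Its distribution is thus a mixture of uniform distributions on $D$-sets. This writes $\mu_p$ as a mixture of drafts with $k-1$ fixed reviewers and one pool. In this case put

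$$w=\ell/k,\qquad\alpha=1,\qquad\Delta=C'k/D .$$

In both cases $\lambda_r\le\ell-\Delta$, and so $\Delta\le\ell$. The **pooled load** of $r$, meaning the part of $\lambda_r$ that comes from pools, equals $w\lambda_r/\ell$. For Theorem 1 we have $\theta\le4k/(D\ell)^2\le4/C'^2$. For Theorem 2, assumption (iii) gives $\theta\le k^3/\ell^2\le1/C^2$. Set $\eta=1/40$ and $s=\Delta/20$. Then $b/(sD)=O(1/C)$, so (3) holds for large $C$.

For a draft $j$, let $v_j$ be its vector of marginals, and let $v_j'$ be the part due to pools. Both vectors have sum at most $k$. Their entries are at most $\alpha$, even after a tilt with $\|\phi\|_\infty\le1/2$. Call $r$ **heavy** if $\lambda_r\ge\ell/2$.

**The split.** The pooled parts of the rows of $\mathbf x$ form an $\alpha$-bounded list. Apply Lemma A.3 to this list as $(u_i')$, with $u_i=0$ and an empty family of pools. The signs split the papers into halves. Each half has pooled load within $\eta w/2$ of $w\lambda_r/(2\ell)$ at every reviewer $r$.

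**One phase.** One half is active and the other is passive. Define $m$, $W$ and $M$ from the passive half, giving each pool the weight of its draft. We check below that $m_r\le w$.

First round the draft weights of each active paper to multiples of $2^{-J}$, without bias and keeping their sum equal to $1$. Take $J$ so large that total and pooled loads move by at most $\min\{s,\eta w\}$.

Next take $\delta=2^{-J},2^{-J+1},\dots,1/2$ in turn. At level $\delta$ all weights are multiples of $\delta$. Each paper has an even number of drafts whose weight is an odd multiple, and we pair them up. For the $i$-th pair $(j,j')$, set

$$u_i=\sqrt\delta\,(v_j-v_{j'}),\qquad u_i'=\sqrt\delta\,(v'_j-v'_{j'}).$$

Each paired draft has weight at least $\delta$. So $\sum_iu_i(r)^2$ and $\sum_iu'_i(r)^2$ are at most $\alpha$ times the active half's current load on $r$. As long as that load is at most $2\ell$, both lists are $\alpha$-bounded.

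Take $(\varepsilon,\phi,g)$ from Lemma A.3, and multiply all three by one fresh uniform sign. Move weight $\varepsilon_i\delta$ from $j'$ to $j$ in every pair. All weights are now nonnegative multiples of $2\delta$, and the loads have changed by $\sqrt\delta\sum_i\varepsilon_iu_i$.

After the last level, every active paper has a single draft. Since $\sum_\delta\sqrt\delta<2.5$, the active half's total and pooled loads stay within $3.5\eta w$ of their values at the start of the phase. The overall change in loads has the form

$$(M-W)\Phi+G,\qquad\|\Phi\|_\infty\le1/16,\qquad\|G\|_\infty\le3.5s,\qquad\mathbf E\Phi=0 .$$

We end the phase by tilting the passive pools by $\Phi$. Each of their probabilities changes by a factor in $[7/8,9/8]$.

**Two phases.** Run one phase for each half. A half is passive only once, so its pools are uniform when we tilt them. The active half starts with load at most $9\ell/8$, so its load stays below $2\ell$.

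In both phases, $m_r$ is within $4\eta w=w/10$ of $w\lambda_r/(2\ell)$. Thus $m_r\le w$ for all $r$, and $m_r\ge w/8$ for heavy $r$. By (2), a phase raises a heavy load by at most $3.5s$. It raises any other load by at most $3.5s+w/128$. The final load is therefore at most

$$\ell-\Delta+7s\le\ell\quad\text{for heavy }r,\qquad \ell/2+\ell/64+7s\le\ell\quad\text{otherwise}.$$

**Filling the pools.** Subtract the fixed reviewers' assignments from the capacities, which remain integers. The pool distributions now form a fractional assignment of one reviewer to each pool. By the Birkhoff–von Neumann theorem [5], we can sample an integral one with the same marginals. The result is valid by the definition of a draft.

**Exactness.** Consider the weight of a draft times the probability that a given pool of it picks $r$. In each phase only one of these two factors changes, and that change has conditional mean zero. The last step also preserves the expectation. This gives the marginals in Theorem 1. In Theorem 2 each draft has a single pool, so it gives the whole distribution $\mu_p$. ∎

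### A.4 Proof of Theorem 3

Here we use one draft $j$ for each profile of each paper, with weight $z_j^0$ equal to the profile's probability. Its pools are the types in the profile. The pool $h$ of type $\tau$ carries the distribution $\pi_h(r)=x_{p,r}/x_p(\tau)$, where $x_p(\tau)=\sum_{r\in\tau}x_{p,r}$. Put $v_j=\sum_{h\in j}\pi_h$. These drafts have marginals $\mathbf x$, and

$$\Lambda:=\sum_jz^0_j\|v_j\|^2=\sum_{p,\tau}\frac{\sum_{r\in\tau}x_{p,r}^2}{x_p(\tau)}\le n_tQn_p .$$

Fix any linear functional $c$ on assignment matrices. We find an assignment $X$ within capacities, with $O(1+\Lambda/\ell)$ inadmissible panels and $c(X)\ge c(\mathbf x)$. The theorem then follows by the separating hyperplane theorem.

**The potential.** Write $z_h$ for the weight of the draft containing $h$. Consider the polytope of all $(z,y,g)$ such that:

- the weights $z_j$ of each paper form a distribution, and $\sum_jz_j\|v_j\|^2=\Lambda$;
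- $\sum_ry_{h,r}=z_h$, and $z_h\pi_h(r)/2\le y_{h,r}\le2z_h\pi_h(r)$;
- $\sum_hy_{h,r}=\lambda_r+g_r$, where $g_r=0$ if $\lambda_r\ge\ell/2$ and $|g_r|\le\ell/2$ otherwise;
- the assignment matrix obtained by summing $y$ over each paper's pools has value $c(\mathbf x)$.

On this polytope, minimize the continuous function

$$\Psi=\frac{257}\ell\sum_j\|v_j\|^2z_j(1-z_j)+\sum_{h,r}\frac{(y_{h,r}-z_h\pi_h(r))^2}{z_h\pi_h(r)}+\frac{\|g\|^2}\ell ,$$

with $0/0=0$. The original plan shows that $\Psi\le257\Lambda/\ell$ at the minimizer. Discard the drafts of weight zero. We claim that the number $n_f$ of fractional weights is $O(1+\Lambda/\ell)$.

**Few directions are expensive.** Call $y_{h,r}$ *saturated* if it equals one of its two bounds. Its term in $\Psi$ is then $y_{h,r}/2$, so the saturated entries sum to at most $2\Psi$. Let $\tilde y_h$ be $y_h$ with these entries set to zero. Call $r$ *free* if $\lambda_r<\ell/2$ and $|g_r|<\ell/2$. Define

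$$W=\sum_{h:\tilde y_h\ne0}\frac{\tilde y_h\tilde y_h^\top}{\|\tilde y_h\|_1},\qquad M=\mathrm{diag}\Big(\sum_h\tilde y_{h,r}+\ell\,\mathbf 1[r\text{ free}]\Big).$$

With $\bar\phi_h$ now the $\tilde y_h$-weighted average,

$$\phi^\top(M-W)\phi=\sum_{h,r}\tilde y_{h,r}(\phi_r-\bar\phi_h)^2+\ell\sum_{r\text{ free}}\phi_r^2 .\tag{10}$$

A reviewer with $M_{r,r}<\ell/4$ has either $|g_r|=\ell/2$ or saturated mass above $\ell/4$. So there are at most $8\Psi/\ell$ such reviewers.

A pool with $\|\tilde y_h\|_1\ge z_h/2$ adds at most $8z_h\|\pi_h\|^2$ to $\mathrm{tr}\,W$. Any other pool adds at most its saturated mass. Hence $\mathrm{tr}\,W\le8\Lambda+2\Psi$. It follows that $M-W$ has $O(\Lambda/\ell)$ eigenvalues below $\ell/8$.

**A direction of negative curvature.** Let $\zeta$ be a change in the $n_f$ fractional weights. Put

$$\tilde v_j=\sum_{h\in j}y_h/z_j,\qquad d=\sum_j\zeta_j\tilde v_j .$$

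We have $\|\tilde v_j\|\le2\|v_j\|$, so the Gram matrix of the vectors $\tilde v_j/\|v_j\|$ has trace at most $4n_f$. Therefore at most $n_f/4$ linear conditions on $\zeta$ ensure that

$$\|d\|^2\le16\sum_j\zeta_j^2\|v_j\|^2 .$$

At most $n_f/2$ further conditions keep each paper's weights summing to $1$. Another $O(\Lambda/\ell)$ conditions make $d$ orthogonal to the eigenvectors of $M-W$ with eigenvalue below $\ell/8$. We can then solve $(M-W)\phi=d$, linearly in $\zeta$, with $\phi^\top(M-W)\phi\le8\|d\|^2/\ell$.

Consider the direction

$$\dot z=\zeta,\qquad\dot y_{h,r}=\frac{\zeta_h}{z_h}y_{h,r}-\tilde y_{h,r}(\phi_r-\bar\phi_h),\qquad\dot g_r=\ell\phi_r\mathbf 1[r\text{ free}].$$

It preserves the pool and load equations, and it keeps the saturated entries at their bounds. Two more linear conditions preserve $\Lambda$ and the value of $c$.

If the claim fails, some $\zeta\ne0$ meets all these conditions, and we can move both ways along this direction. Use $\tilde y_{h,r}\le2z_h\pi_h(r)$ and (10). Half the second derivative of $\Psi$ is at most

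$$-\frac{257}\ell\sum_j\zeta_j^2\|v_j\|^2+2\phi^\top(M-W)\phi\le-\frac1\ell\sum_j\zeta_j^2\|v_j\|^2<0 .$$

This contradicts minimality and proves the claim.

**Rounding.** All but $O(1+\Lambda/\ell)$ papers now have a single draft, and we require one reviewer from each of its pools. For the other papers we require only $k$ distinct reviewers. Together with the capacities, these requirements define an integral flow polytope, and $y$ gives a point in it. One of its vertices is the desired $X$. ∎

### A.5 Proof of Theorem 4

Systematic sampling, with one shared uniform variable for all types, gives polynomially many drafts in Appendix A.3. We run the same procedure with $w=\ell$, using the Gram–Schmidt walk [13] for all signs. Given vectors of norm at most $R$, this polynomial-time algorithm returns random signs such that the inner product of the signed sum with any unit vector is subgaussian with parameter $O(R)$. We multiply its output by a fresh uniform sign.

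The rows of $\mathbf x$ have squared norm at most $k/D$. At level $\delta$, the vectors $\delta(v_j-v_{j'})$ have squared norm $O(\delta^2k/D)$. Choose $J$ so that the initial rounding moves each load by at most $1/D$. The changes at different levels are martingale differences. So in either phase,

$$\mathbf Em_r=\lambda_r/2,\qquad\mathrm{Var}(m_r)=O(k/D).$$

Let $d$ be the load change at level $\delta$, and put $\psi=M^{-1}d$. Let $\phi$ be $\psi$ clipped to $[-\delta/16,\delta/16]$, and let $e=\psi-\phi$. Then

$$d=(M-W)\phi+g,\qquad g=Me+W\psi-We,\qquad|e_r|\le4\psi_r^2/\delta .$$

At the end of the phase we tilt by the sum of these vectors $\phi$. Clipping is an odd function, so the marginals remain exact.

Given the past, $\mathbf Ed_r^2=O(\delta^2k/D)$. The average of $\psi$ on any pool has standard deviation $O(\delta\sqrt k/(D\ell))$. Thus

$$\mathbf E|g_r|=O\big(\delta(1+m_r/\ell)\,k/D\big).$$

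The other term in (2) is at most $\ell/128$ per phase, which is harmless unless $r$ is heavy. For heavy $r$ it vanishes unless $m_r<\ell/8$. By Chebyshev's inequality, that event has probability $O(k/(D\ell^2))$.

So the final fractional load exceeds $\ell$ by $O(k/D)$ in expectation. Dependent rounding [19] rounds each load up or down without bias, which preserves this expected excess. This proves (a).

For (b), redraw the signs at each step until every $d_r$ and $(W\psi)_r$ is within $O(\sqrt{\log(2n_r)})$ times its subgaussian parameter. Do the same for the load imbalances in the split. Each draw succeeds with probability at least $1/2$, and we apply the uniform sign afterwards.

The hypothesis implies $\ell\ge\max\{1,CQk\log(2n_r)\}$. Hence $|m_r-\lambda_r/2|\le\ell/8$ always, and $|g_r|=O(\delta k\log(2n_r)/D)$ at each level. For large $C$, the spare capacity covers the total. ∎

### A.6 Proof of Theorem 5

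Here let $D=\lceil1/Q\rceil$, so $Q/2\le1/D\le Q$. All choices within pools are uniform. A *private* pool has $10D$ reviewers and is used by one paper only.

**(a)** First let $k=2$, with two regions $A$ and $B$. There are four special papers, numbered $1$ to $4$, and eight shared pools of size $D$. Each shared pool is labelled by two special papers.

| Option | Pools in region $A$ | Pools in region $B$ |
|---|---|---|
| $+$ | senior pools $12$, $34$ | junior pools $23$, $14$ |
| $-$ | junior pools $13$, $24$ | senior pools $23$, $14$ |

Special paper $i$ takes each option with probability $9/20$, using the two pools in that row whose labels contain $i$. With probability $1/10$ it uses a private senior pool in $A$ and a private junior pool in $B$.

Match the $A$-pools with the $B$-pools within each row. For each of the four matched pairs, add $D\ell-1$ papers that take one reviewer from each of its two pools. Every shared reviewer now has load $\ell-1/(10D)$, and both conditional metrics are at most $1/D$.

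Suppose a valid lottery has these marginals. Each paper has one senior reviewer in expectation, and hence always exactly one. The added papers leave one place in each shared pool.

Consider an outcome that uses no private reviewer. Every special paper then takes option $+$ or $-$. The papers taking $+$ form a subset of $\{1,3\}$ or $\{2,4\}$. Those taking $-$ form a subset of $\{1,2\}$ or $\{3,4\}$. Two such sets cannot cover all four papers. So every outcome uses a private reviewer, although the expected number used is $8/10$. This is a contradiction.

For $k>2$, give each paper $k-2$ further private junior pools, each in a new region.

**(b)** For $k<16$, use (a). Otherwise let $m$ be the largest power of $4$ with $m\le k$, and let $H$ be an $m\times m$ Hadamard matrix. Take $2m$ pools $(i,\pm)$ of size $D$, each forming a type.

Special paper $p\le m$ picks a uniform sign $\varepsilon_p$ and takes one reviewer from each pool $(i,\varepsilon_pH_{i,p})$. Let $t=D\ell-m/2-\sqrt m/2+1$, which is nonnegative because $D\ell\ge k$. Add $t$ papers that use all the pools $(i,+)$, and $t$ papers that use all the pools $(i,-)$. Complete all panels with private pools, and admit only the profiles just described.

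The spare capacity is at least $(\sqrt m/2-1)/D\ge\sqrt k/(8D)$ on the shared pools, and it is larger than $Q\sqrt k/80$ on the private ones. For any signs, $\|H\varepsilon\|^2=m^2$, so $|(H\varepsilon)_i|\ge\sqrt m$ for some $i$. One of the pools $(i,\pm)$ then receives at least $D\ell+1$ papers. So no valid assignment exists.

**(c)** For $k\le3$, use (a). Otherwise take two groups of $a=D+k-1\le2D$ reviewers. One special paper takes a uniformly random $k$-subset of a uniformly random group. Another $a\ell-k+1$ papers each take one reviewer from each group and use $k-2$ private pools. Admit only these panels.

Then $\mathrm{PanelMaxprob}=1/D$, and the spare capacity in the groups is $(k/2-1)/a\ge k/(8D)$. The private reviewers have more. The group chosen by the special paper receives $a\ell+1$ papers, so no valid assignment exists.

**The last statement.** Use the instance in (a) with $k=2$, without private pools and with probability $1/2$ for each option. It has $4D\ell$ papers, and all loads equal $\ell$.

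Take any assignment within capacities that uses only pairs with $x_{p,r}>0$. It fills every pool, so the number of senior assignments equals the number of papers. If all panels were admissible, each would have exactly one senior member, and the argument in (a) would give a contradiction. Disjoint copies therefore force $n_p/(4D\ell)\ge Qn_p/(8\ell)$ inadmissible panels. ∎

## B Discussions

### B.1 Using Theorem 1 with PM

For seniority and geographic diversity, let the types be pairs of a region and a seniority level. Add to PM the constraints (1) and

$$x_{p,r}\le Q\sum_{r'\text{ of the same type as }r}x_{p,r'} ,$$

and lower the capacity to $\ell_r-CQ\sqrt{\ell_p}$.

The type totals of each paper lie in an integral flow polytope, so they are a mixture of admissible profiles. Within each type, choose reviewers in proportion to $x_{p,r}$. This gives a plan with $\mathrm{ProfileMaxprob}\le Q$, and Theorem 1 applies to every feasible solution.

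For a general attribute rule, use a variable $z_{p,j}$ for the probability of each admissible profile $j$, and variables $x_{p,j,r}\in[0,Qz_{p,j}]$. Require their sum over a type to be $z_{p,j}$ times that type's count in the profile. For fixed $\ell_p$, this program has polynomial size.

### B.2 The Cost of the Spare Capacity

Let $\Delta=CQ\sqrt{\ell_p}\le\ell_r/2$. Suppose that some plan with $\mathrm{ProfileMaxprob}\le Q$ has all loads at most $\ell_r/2$. Mix it, with weight $2\Delta/\ell_r$, into the best such plan for capacity $\ell_r$. The mixture satisfies the hypotheses of Theorem 1.

The PM objective is concave and nonnegative. So the mixture keeps at least a fraction $1-2CQ\sqrt{\ell_p}/\ell_r$ of the best value attainable under the same conditional cap.
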